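\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf What the Regression Discontinuity Bandwidth Says About External Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear extrapolation of a regression discontinuity effect requires a window on which the effect is linear, and a recent rule of thumb sets this window equal to the bandwidth. The default bandwidth, however, is computed from the estimated curvature of the effect. We derive its joint limit with the robust bias-corrected estimators along arbitrary bounded sequences of curvatures, including the zero curvature that existing theory excludes. Any fixed nonzero curvature brings the limiting coverage of the nominal 95\% band below 25\%, to a value that does not depend on the regression functions. Under a linear effect, including no effect, the ratio of the two default bandwidths stays random. If the baseline has a nonzero third derivative, this ratio and the absolute robust $t$-statistic have a parameter-free joint limit. This yields the asymptotic null rejection probability of the default test, and a linearity test computed from the two bandwidths alone. Adding curvature as a third parameter gives a chi-squared limit and a band that is valid without linearity.
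\end{abstract}

\section{Introduction}
A regression discontinuity (RD) design identifies the treatment effect at a cutoff, whereas policy usually concerns units away from it. Let $\tau(x)$ be the effect at score $x$, with the cutoff at zero. \cite{DL} identify the treatment effect derivative (TED), $\tau'(0)$. \cite{Ok} obtains a joint confidence region for $(\tau(0),\tau'(0))$ by robust bias correction (RBC), and turns it into a uniform band for $\tau(x)$ on a window where $\tau$ is assumed linear. That article recommends the default mean squared error (MSE) optimal bandwidth $h$, and suggests $[-h,h]$ as a rule-of-thumb window.

The bandwidth and the linearity assumption are tied together. The MSE-optimal bandwidth is proportional to $\{n\tau''(0)^2\}^{-1/5}$, and $\tau''(0)$ is the quantity that linearity sets to zero. If the assumption fails, the window is determined by the size of the failure. If it holds, the optimal bandwidth is undefined, and its plug-in version is driven by estimation error. This article asks what the band and the underlying RBC procedure deliver in each case.

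Our first answer is that a small violation of linearity is asymptotically as harmful as a large one, because it is met with a wider window. With the triangular kernel, the local linear bias has magnitude $|\tau''(0)|h^2/20$, and MSE optimality equates this to half a standard error. The omitted term $|\tau''(0)|h^2/2$ is therefore five standard errors, whatever the curvature. We show that the nominal 95\% band has limiting coverage below 25\% on $[-h,h]$ and zero on $[-1.4h,1.4h]$. The same mechanism protects a smaller window: under nonzero curvature, the envelope of the joint region remains valid on $[-h/5,h/5]$.

Our second answer concerns linear effects. It matters beyond extrapolation, because the hypothesis $\tau\equiv0$ is a special case. Here the default bandwidths violate the rate condition of \cite{CCT}, so their theorem does not apply to the default test under this null. We supply the limit theory when the baseline has a nonzero third derivative. The ratio $h/b$ of the main and pilot bandwidths converges to a parameter-free random variable that never exceeds $0.665$. The rule ``reject if $h/b<0.493$'' is a consistent 5\% test of $\tau''(0)=0$. The null rejection probability of the default 5\% RBC test converges to an explicit integral whose numerical value is $0.050$. This average conceals wide variation: in the limit, the false rejection rate is about 1\% given $h/b=0.60$ and about 68\% given $h/b=0.45$.

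Finally, we give a remedy that keeps the default bandwidths. Once curvature is included as a third parameter and cubic bias is removed, the randomness of the bandwidth cancels from the limit of the Wald statistic. The resulting band needs no linearity assumption and is valid uniformly in the curvature.

\subsection*{Related Literature}
The validity results of \cite{CCT} and \cite{Ok} require $n\min\{h,b\}^5\max\{h,b\}^2\to0$. The refinements of \cite{CCF} concern deterministic bandwidths, and their MSE-optimal bandwidth presumes a nonzero leading bias. \cite{IK} introduced the regularization that keeps plug-in bandwidths finite. That it leads to a bandwidth of order $n^{-1/7}$ when the second derivatives agree is known from their work and from \cite{AI}. We go from the order to the limit distribution, jointly with the test statistics. We are not aware of an earlier result of this kind.

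The closest antecedent of our coverage result is \cite{AK20}. They use the fixed ratio of bias to standard deviation at an MSE-optimal bandwidth to obtain universal coverage rates and critical values at the cutoff. We carry this idea to the extrapolation error. \cite{AK18} treat kernel estimators as Gaussian processes in the bandwidth, as we do, and enlarge critical values to allow any choice within a range. For the default rule, our three-parameter region needs no enlargement. Our use of drifting parameters follows \cite{AG}.

\cite{Dowd} and \cite{HLSU} bound the error of polynomial extrapolation using a derivative bound supplied by the researcher. \cite{GIW} assume a linear effect to build a different estimator of $\tau(0)$. In our setting, the default bandwidth itself fixes the size of the extrapolation error.

\subsection*{Plan of the Article}
Section~\ref{sec:main} states the results. Section~\ref{sec:num} evaluates the limit laws numerically, and Section~\ref{sec:conc} gives recommendations. The Appendix contains all proofs.

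\section{Extrapolation at the Default Bandwidth under Sharp RD}\label{sec:main}
\subsection{Setup}
Let $\mu_+(x)$ and $\mu_-(x)$ be the conditional means of the treated and untreated potential outcomes, so that $\tau=\mu_+-\mu_-$. We observe $X_i$ and
\[
Y_i=\mu_+(X_i)\mathbf 1\{X_i\ge0\}+\mu_-(X_i)\mathbf 1\{X_i<0\}+\varepsilon_i,\qquad i=1,\dots,n.
\]

\begin{assumption}\label{a:dgp}
The pairs $(X_i,\varepsilon_i)$ are i.i.d.\ from a fixed law with $\EE[\varepsilon_i|X_i]=0$. On a fixed neighbourhood of zero:
\begin{enumerate}
\item[(i)] $X_i$ has a continuous positive density $f$, $\EE[\varepsilon_i^4|X_i=x]$ is bounded, and $\EE[\varepsilon_i^2|X_i=x]$ has positive one-sided limits $\sigma_\pm^2$ at zero.
\item[(ii)] $\mu_\pm$ are three times continuously differentiable, with $|\mu_\pm''(0)|\le M$, $|\mu_\pm'''(0)|\le M$, and $|\mu_\pm'''(x)-\mu_\pm'''(0)|\le\omega(|x|)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.
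\end{enumerate}
\end{assumption}

Unless we call them fixed, $\mu_\pm$ may vary with $n$, while $M$ and $\omega$ do not. No procedure below uses $M$ or $\omega$. Write
\begin{gather*}
a_\pm\coloneqq\mu_\pm''(0)/2,\qquad a\coloneqq a_+-a_-=\tau''(0)/2,\qquad c_\pm\coloneqq\mu_\pm'''(0)/6,\\
\sigma^2\coloneqq\sigma_+^2+\sigma_-^2,\qquad \kappa\coloneqq(\sigma_+^2-\sigma_-^2)/\sigma^2,\qquad s(g)\coloneqq\sigma/\sqrt{ngf(0)}.
\end{gather*}

All fits use the triangular kernel and are run separately on each side. Let $\hat a_\pm$ be the coefficients on $x^2$ in local quadratic fits with bandwidth $\hat b$, and let $\hat a\coloneqq\hat a_+-\hat a_-$. Let $(\hat\tau,\hat\tau')$ be the jumps in intercept and slope of local linear fits with bandwidth $\hat h$. The RBC estimators $(\tilde\tau,\tilde\tau')$ are the same jumps computed from $Y_i-\hat a_\pm X_i^2$.\footnote{This is the side-by-side correction in the appendix of \cite{Ok}. To first order, it corrects the level by a multiple of $\hat a_+-\hat a_-$ and the slope by a multiple of $\hat a_++\hat a_-$.}

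Write $(\tilde\tau,\tilde\tau',\hat a)^\top=\sum_iw_iY_i$, with the weights evaluated at $(\hat h,\hat b)$. The covariance estimator is $\hat\Xi\coloneqq\sum_iw_iw_i^\top\hat\sigma_i^2$, where $\hat\sigma_i^2$ equals a consistent estimator $\hat\sigma_+^2$ or $\hat\sigma_-^2$ according to the side of $X_i$. Any asymptotically equivalent estimator may be substituted. Let $\hat\Omega$ be its upper-left $2\times2$ block and $\hat v$ its last diagonal entry.

The equivalent kernels of the intercept, slope, and quadratic coefficient vanish for $u>1$. On $[0,1]$ they are
\begin{gather*}
k_0(u)=(6-12u)(1-u),\qquad k_1(u)=(36u-12)(1-u),\\
k_2(u)=60(10u^2-8u+1)(1-u).
\end{gather*}
Direct integration gives
\begin{equation}\label{eq:const}
\begin{gathered}
\textstyle\int u^2k_0=\int u^3k_0=-\frac1{10},\quad \int u^2k_1=\frac45,\quad\int u^3k_1=\frac35,\quad\int u^3k_2=\frac97,\\
\textstyle\int k_0^2=\frac{24}5,\quad\int k_1^2=\frac{96}5,\quad\int k_0k_1=-\frac{42}5,\quad A^2\coloneqq\int k_2^2=\frac{2160}7.
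\end{gathered}
\end{equation}
The approximate MSE of $\hat\tau$ is $a^2h^4/100+24s(h)^2/5$, which is minimized at $h^5=120\sigma^2/\{nf(0)a^2\}$. The regularized plug-in rule of \cite{CCT}, the default in \texttt{rdrobust}, replaces $a^2$ by $\hat a^2+3\hat v$. We use only this first-order form.

\begin{assumption}\label{a:bw}
There is a deterministic sequence $b_n$ with $nb_n^5\to\infty$, $nb_n^7=O(1)$, and $\hat b/b_n\to_p1$. Moreover,
\[
\hat h^5=\{1+o_p(1)\}\frac{120\,\sigma^2}{nf(0)(\hat a^2+3\hat v)}.
\]
\end{assumption}

The asymptotic standard deviation of $\hat a$ is $d_n\coloneqq As(b_n)/b_n^2$. In these units, define
\[
\gamma_n\coloneqq\frac a{d_n},\qquad\beta_n\coloneqq\frac{9(c_++c_-)b_n}{7d_n},\qquad\eta_n\coloneqq\frac{9(c_+-c_-)b_n}{7d_n}.
\]
These are the curvature, the leading bias of $\hat a$, and the leading bias of $\hat a_++\hat a_-$. The last two are bounded because $b_n/d_n\asymp(nb_n^7)^{1/2}$.

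For fixed $\mu_\pm$ with $c_++c_-\ne0$, the \emph{default pilot} is the $b_n\asymp n^{-1/7}$ that minimizes the approximate MSE of $\hat a$. The squared bias is proportional to $b^2$ and the variance to $b^{-5}$, so the default pilot has $\beta_n^2=5/2$.

\subsection{Joint Limit of the Bandwidth and the Estimators}
Let $W$ and $W'$ be jointly Gaussian standard Brownian motions with correlation $\kappa$. For $\rho\in(0,1)$, put
\begin{align*}
\psi_0(v;\rho)&\coloneqq\rho^{-1/2}k_0(v/\rho)+\tfrac1{10}\rho^{5/2}k_2(v),& B_0(\rho)&\coloneqq\tfrac1{10}A\rho^{5/2}(1-7\rho/9),\\
\psi_1(v;\rho)&\coloneqq\rho^{-1/2}k_1(v/\rho)-\tfrac45\rho^{5/2}k_2(v),& B_1(\rho)&\coloneqq-\tfrac45A\rho^{5/2}(1-7\rho/12).
\end{align*}
Let $\Sigma(\rho)$ be the covariance matrix of
\[
G(\rho)=(G_0(\rho),G_1(\rho),Z)^\top\coloneqq\Big(\int\psi_0\,dW,\ \int\psi_1\,dW',\ A^{-1}\!\int k_2\,dW\Big)^\top.
\]
At $\rho=0$, set $B_0=B_1=0$ and let $G(0)\sim\mathcal N(0,\Sigma(0))$, where
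\[
\Sigma(0)\coloneqq\begin{pmatrix}24/5&-42\kappa/5&0\\-42\kappa/5&96/5&0\\0&0&1\end{pmatrix}.
\]
Finally, define
\[
\varrho(t)\coloneqq\left\{\frac7{18(3+t^2)}\right\}^{1/5},\qquad\varrho(\pm\infty)\coloneqq0.
\]

In the sample, let $\hat\rho\coloneqq\hat h/\hat b$, $\hat T\coloneqq\hat a/\sqrt{\hat v}$, $\hat s\coloneqq s(\hat h)$, and $D\coloneqq\mathrm{diag}(1/\hat s,\hat h/\hat s,1/d_n)$. The normalized errors and omitted Taylor terms are
\[
\hat E=(\hat E_0,\hat E_1,\hat E_2)^\top\coloneqq D\begin{pmatrix}\tilde\tau-\tau(0)\\ \tilde\tau'-\tau'(0)\\ \hat a-a\end{pmatrix},\qquad
\hat q_2\coloneqq\frac{a\hat h^2}{\hat s},\qquad\hat q_3\coloneqq\frac{(c_+-c_-)\hat h^3}{\hat s}.
\]

\begin{lemma}\label{l:main}
Suppose Assumptions \ref{a:dgp}--\ref{a:bw} hold and $(\gamma_n,\beta_n,\eta_n)\to(\gamma,\beta,\eta)\in[-\infty,\infty]\times\mathbb R^2$. Let $\rho\coloneqq\varrho(\gamma+\beta+Z)$. Then $\hat\rho/\varrho(\hat T)\to_p1$ and
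\[
\big(\hat\rho,\ \hat E,\ D\hat\Xi D,\ \hat q_2,\ \hat q_3\big)\to_d
\Big(\rho,\ G(\rho)+\big(\beta B_0(\rho),\eta B_1(\rho),\beta\big)^\top,\ \Sigma(\rho),\ q_2,\ q_3\Big).
\]
Here $(q_2,q_3)=(A\gamma\rho^{5/2},\frac79A\eta\rho^{7/2})$ if $\gamma$ is finite, and $(q_2,q_3)=(\pm\sqrt{120},0)$ if $\gamma=\pm\infty$. The matrix $\Sigma(\rho)$ is positive definite. Uniformly over bounded $u$,
\begin{equation}\label{eq:line}
\{\tilde\tau+\tilde\tau'\hat hu-\tau(\hat hu)\}/\hat s=\hat E_0+\hat E_1u-\hat q_2u^2-\hat q_3u^3+o_p(1).
\end{equation}
\end{lemma}

Every sequence of regression functions has a subsequence to which the lemma applies. The first assertion says that the bandwidth ratio is, to first order, a known decreasing function of the absolute $t$-statistic for $\tau''(0)=0$.

One consequence is that the rule of thumb has the right order. Up to a constant, it is the widest local window on which a line describes $\tau$ to within sampling error.

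\begin{prop}\label{p:rate}
Suppose Assumptions \ref{a:dgp}--\ref{a:bw} hold with $b_n\asymp n^{-1/7}$, and let $\delta_n^*\coloneqq\min\{(na^2)^{-1/5},n^{-1/7}\}$. Then $\hat h/\delta_n^*$ and $\delta_n^*/\hat h$ are $O_p(1)$, and
\[
\sup_{|x|\le\hat h}|\tilde\tau+\tilde\tau'x-\tau(x)|=O_p\big((n\hat h)^{-1/2}\big).
\]
Conversely, suppose $|\tau''(0)|+|\tau'''(0)|$ is bounded away from zero. If $\delta_n\to0$ and some affine functions $L_n$ satisfy $\sup_{|x|\le\delta_n}|L_n(x)-\tau(x)|=O((n\delta_n)^{-1/2})$, then $\delta_n=O(\delta_n^*)$.
\end{prop}

\subsection{Coverage When the Effect Is Curved}
For a critical value $z$, consider the band
\[
\mathcal U(x;z)\coloneqq\Big[\tilde\tau+\tilde\tau'x\pm z\sqrt{(1,x)\hat\Omega(1,x)^\top}\Big].
\]
The 95\% band of \citet[Proposition 2]{Ok} uses a value $c^\star$ that is a continuous function of the estimated correlation between the extrapolations at the two ends of the window. It satisfies $c^\star\le\bar z\coloneqq\sqrt{2\log20}\approx2.448$. The choice $z=\bar z$ gives the envelope of the lines in the joint region
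\[
\mathcal R\coloneqq\{(t,t'):(\tilde\tau-t,\tilde\tau'-t')\hat\Omega^{-1}(\tilde\tau-t,\tilde\tau'-t')^\top\le\bar z^2\}.
\]

Let $(\xi_0,\xi_1)$ be bivariate normal with zero means, unit variances, and correlation $-7\kappa/8$. Define
\[
\Pi(\lambda,z,\kappa)\coloneqq\PP\Big[|\xi_0+2\xi_1u-5u^2|\le z\sqrt{1-7\kappa u/2+4u^2}\ \text{ for all }|u|\le\lambda\Big].
\]

\begin{prop}\label{p:curved}
Suppose Assumptions \ref{a:dgp}--\ref{a:bw} hold and $|\gamma_n|\to\infty$, as is the case for any fixed $\tau''(0)\neq0$. If $\hat z\to_pz$, then for every $\lambda>0$,
\[
\PP\big[\tau(x)\in\mathcal U(x;\hat z)\text{ for all }|x|\le\lambda\hat h\big]\to\Pi(\lambda,z,\kappa).
\]
This applies to $\hat z=c^\star$, whose limit depends only on $(\lambda,\kappa)$. For every $\kappa\in(-1,1)$:
\begin{enumerate}
\item[(i)] $\Pi(1,z,\kappa)<1/4$ if $z\le\bar z$;
\item[(ii)] $\Pi(\lambda,z,\kappa)=0$ if $z\le\bar z$ and $\lambda\ge1.4$;
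\item[(iii)] $\Pi(\lambda,\bar z,\kappa)>0.95$ if $\lambda\le1/5$.
\end{enumerate}
\end{prop}

Neither the regression functions nor the density enter $\Pi$. Approximate linearity therefore does not give approximate coverage in the limit, even though the window shrinks to a point. Part (iii) complements the observation of \cite{Ok} that a reader may use the reported band on a smaller interval where they accept linearity. A reader who believes that the effect is curved at the cutoff can still use the envelope on the central fifth of the window, without specifying the curvature.

\subsection{The Default Procedure When the Effect Is Linear}
If $\tau''(0)=0$ and the default pilot is used, Proposition~\ref{p:rate} shows that $n\hat h^5\hat b^2$ does not vanish. The residual bias and the randomness of $\hat h$ then both have first-order effects. Define
\begin{gather*}
V(\rho)\coloneqq\tfrac{24}5+12\rho^3-\tfrac{648}{35}\rho^5+12\rho^6,\\
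m(\rho)\coloneqq\sqrt{\frac{54\rho^5}{7V(\rho)}}\Big(1-\frac{7\rho}9\Big),\qquad
r(\rho)\coloneqq\sqrt{\frac{35\rho}{3V(\rho)}}\Big(1-\frac{9\rho^2}7+\rho^3\Big).
\end{gather*}
For independent standard normals $Z,N,N'$, let
\[
\rho_*\coloneqq\varrho\big(\sqrt{5/2}+Z\big),\qquad t_*\coloneqq m(\rho_*)+r(\rho_*)Z+\sqrt{1-r(\rho_*)^2}\,N.
\]
Write $\hat t\coloneqq\{\tilde\tau-\tau(0)\}/\hat\Omega_{11}^{1/2}$ for the usual robust $t$-statistic.

\begin{prop}\label{p:linear}
Suppose Assumptions \ref{a:dgp}--\ref{a:bw} hold with fixed $\mu_\pm$, $\tau''(0)=0$, $c_++c_-\ne0$, and the default pilot.
\begin{enumerate}
\item[(i)] $(\hat h/\hat b,|\hat t|)\to_d(\rho_*,|t_*|)$.
\item[(ii)] If also $\tau'''(0)=0$, the limiting coverage of $\mathcal R$ depends only on $\kappa$. For $\kappa=0$, it equals $\PP[t_*^2+N'^2\le\bar z^2]$.
\item[(iii)] The limit superior of the coverage of $\mathcal R$ tends to zero as $|c_+-c_-|/|c_++c_-|\to\infty$.
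\item[(iv)] $(\hat\tau'-\tau'(0))/\hat h\to_p\frac45\mu_-''(0)$. If $\mu_-''(0)\ne0$, then $\PP[\hat\tau+\hat\tau'x\in\mathcal U(x;\bar z)]\to0$ for every fixed $x\ne0$.
\end{enumerate}
\end{prop}

Part (i) covers every linear effect with $\mu_-'''(0)\neq0$, and its limit does not even involve $\kappa$. For $0<y\le(7/54)^{1/5}\approx0.665$, put $T_y\coloneqq\{7/(18y^5)-3\}^{1/2}$. Then
\begin{equation}\label{eq:pval}
\PP[\rho_*\le y]=\Phi\big(\sqrt{5/2}-T_y\big)+\Phi\big(-\sqrt{5/2}-T_y\big).
\end{equation}
By Lemma~\ref{l:main}, $\hat h/\hat b\to_p0$ under any fixed $\tau''(0)\ne0$. Hence \eqref{eq:pval}, evaluated at the reported ratio, is the $p$-value of a consistent test of $\tau''(0)=0$ that requires no access to the data.

Part (iii) shows that the default bandwidths do not always suffice for joint inference, even at fixed polynomial regression functions. The pilot balances $c_++c_-$ against noise, whereas the bias of the corrected TED depends on $c_+-c_-$. Part (iv) concerns the uncorrected line, which is the one plotted in \cite{Ok}. Under linearity with a curved baseline, its slope converges at rate $n^{-1/7}$ instead of $n^{-1/5}$, and the line eventually leaves its own band.

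\subsection{Inference without the Linearity Assumption}
Let $\hat c_\pm$ satisfy
\begin{equation}\label{eq:cubic}
(nb_n^7)^{1/2}(\hat c_\pm-c_\pm)\to_p0.
\end{equation}
Local cubic fits with any bandwidth $g\to0$ such that $ng^7\to\infty$ will do. If the pilot is undersmoothed, so that $nb_n^7\to0$, one may take $\hat c_\pm=0$. Keeping the bandwidths and weights unchanged, define
\[
\check\theta\coloneqq\sum_iw_i(Y_i-\hat c_\pm X_i^3),\qquad\check\tau(x)\coloneqq p(x)^\top\check\theta+(\hat c_+-\hat c_-)x^3,
\]
where $p(x)\coloneqq(1,x,x^2)^\top$. The target of $\check\theta$ is $\theta\coloneqq(\tau(0),\tau'(0),a)^\top$.

\begin{prop}\label{p:valid}
Along every sequence satisfying Assumptions \ref{a:dgp}--\ref{a:bw} and \eqref{eq:cubic},
\[
(\check\theta-\theta)^\top\hat\Xi^{-1}(\check\theta-\theta)\to_d\chi_3^2.
\]
Consequently, for every $\lambda>0$ and $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\PP\Big[|\check\tau(x)-\tau(x)|\le\sqrt{\chi^2_{3,1-\alpha}\,p(x)^\top\hat\Xi\,p(x)}\ \text{ for all }|x|\le\lambda\hat b\Big]\ge1-\alpha.
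\]
\end{prop}

The limit is the same whether the curvature is zero, local to zero, or fixed. The bandwidth depends on the noise only through the third coordinate, and conditioning on that coordinate makes it a constant. This device is familiar from tests with regressors built from fitted values \citep{MG}.

With $\lambda=1$, the window contains $[-\hat h,\hat h]$ with probability tending to one. When $|\gamma_n|\to\infty$, the standard errors on $[-\hat h,\hat h]$ agree to first order with those of $\mathcal U$, since $\hat h^2d_n/\hat s\to_p0$. For $\kappa=0$, the critical value rises from $2.42$ to $2.80$. Bending the band and widening it by about 15\% thus raises its limiting coverage from below 25\% to at least 95\%.

\subsection{Remarks}
\paragraph{Other Bandwidths.}
The invariance in Proposition~\ref{p:curved} comes from targeting the level. The MSE-optimal bandwidth for the TED satisfies $h^5=45\sigma^2/\{nf(0)(a_++a_-)^2\}$. At this bandwidth, the same proof replaces the constant $5$ in $\Pi$ by $\sqrt{75/8}\,|a_+-a_-|/|a_++a_-|$, which can take any positive value.

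\paragraph{The Excluded Case.}
Proposition~\ref{p:linear} does not cover $c_++c_-=0$, which includes pure noise. There the MSE-optimal pilot is itself undefined, and its plug-in version need not satisfy Assumption~\ref{a:bw}.

\paragraph{Scope of the Remedy.}
Proposition~\ref{p:valid} concerns shrinking windows. Extrapolation over a fixed distance still needs an identifying assumption. We claim no efficiency for the band, and a higher-order fit at a deterministic bandwidth would also give a valid one. The point is that validity holds at the data-driven bandwidths in common use.

\section{Numerical Illustrations}\label{sec:num}
The figures below are rounded evaluations of the limit formulas. They are not Monte Carlo results, and no proof relies on them.

\paragraph{Coverage and Size.}
For $\kappa=0$ and $\lambda=1$, the limit of $c^\star$ is $2.424$, and $\Pi$ lies between $0.22$ and $0.23$. Under Proposition~\ref{p:linear}, the rejection probability of the 5\% RBC test converges to $\EE[Q(\rho_*,Z)]$, where
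\[
Q(y,z)\coloneqq\sum_{\pm}\Phi\left(\frac{\pm\{m(y)+r(y)z\}-1.96}{\sqrt{1-r(y)^2}}\right).
\]
Numerical integration gives $0.050$. The coverage in Proposition~\ref{p:linear}(ii) for $\kappa=0$ evaluates to $0.950$. The default procedure performs well here because $r$ varies little, and the effect of the small bias $m$ is offset by its negative correlation with $Z$.

\paragraph{Information in the Bandwidth Ratio.}
Table~\ref{tab} reports three functions of the ratio $y$. The first is \eqref{eq:pval}. The second is $\PP[|t_*|>1.96\,|\,\rho_*=y]$, the average of $Q(y,z)$ over $z=\pm T_y-\sqrt{5/2}$ with normal density weights. The third is the limit of the estimated omitted term $|\hat a|\hat h^2$ divided by the standard error of $\mathcal U$ at $x=\pm\hat h$, for $\kappa=0$:
\[
\left\{\frac{120-\frac{6480}7y^5}{24+12y^3+864y^4-\frac{8424}7y^5+588y^6}\right\}^{1/2}.
\]
This tends to $\sqrt5$ as $y\to0$, which is the regime of Proposition~\ref{p:curved}. With the default pilot and fixed nonzero curvature, $\hat h/\hat b$ is of order $n^{-2/35}$. That regime is therefore approached slowly, and milder undercoverage should be expected at common sample sizes.

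\begin{table}[ht]
\centering
\begin{tabular}{lccccc}\hline\hline
Bandwidth ratio $h/b$&0.65&0.60&0.55&0.50&0.45\\\hline
$p$-value for $\tau''(0)=0$&0.85&0.57&0.28&0.068&0.004\\
Conditional false rejection rate&0.044&0.009&0.015&0.14&0.68\\
Estimated omitted term / standard error&0.38&0.81&1.10&1.34&1.54\\\hline
\end{tabular}
\caption{Limiting Implications of the Bandwidth Ratio}\label{tab}
\end{table}

\paragraph{Two Published Applications.}
\cite{Ok} reports $(h,b)=(3.8,7.5)$ for a scholarship program and $(20.5,42.3)$ for textbook funding. Formula \eqref{eq:pval} gives $p$-values of about $0.09$ and $0.035$. That article's local cubic tests give $0.891$ and $0.056$. Our calculation uses rounded inputs and ignores sampling error in $\hat b$ and variation of the density within the window. It is best treated as a screen for readers who lack the data.

\section{Conclusion and Recommendations}\label{sec:conc}
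The default RD bandwidth measures the curvature of the treatment effect. As an extrapolation window it has the right order, but the omitted curvature at its edges is too large to ignore. When the effect is linear, the bandwidth stays random and the standard RBC theory does not apply. Our limit law shows that the usual test nevertheless has a null rejection probability very close to 5\%, provided the baseline has a nonzero third derivative.

We recommend reporting both bandwidths, and plotting the bias-corrected line when extrapolating. When linearity on $[-h,h]$ has no justification beyond the rule of thumb, we recommend joint inference on the effect, its derivative, and its curvature, as in Proposition~\ref{p:valid}.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proofs}
\subsection{Proof of Lemma \ref{l:main}}
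Write $\sum_\pm$ for a sum over the observations on one side of the cutoff.

\paragraph{Step 1: Uniformity in the Bandwidth.}
Let $g_n\to0$ and $ng_n\to\infty$, and let $J\subset(0,\infty)$ be a compact interval. For a Lipschitz function $\varphi$ on $[0,\infty)$ that vanishes on $[1,\infty)$, define
\[
U_n^\pm(t;\varphi)\coloneqq\{ng_nf(0)\}^{-1/2}\sum\nolimits_\pm\varphi\big(|X_i|/(tg_n)\big)\varepsilon_i,\qquad t\in J.
\]
For $t,t'\in J$,
\begin{equation}\label{eq:lip}
\big|\varphi(|x|/(tg_n))-\varphi(|x|/(t'g_n))\big|\le C|t-t'|\,\mathbf 1\{|x|\le Cg_n\}.
\end{equation}
Thus $\EE|U_n^\pm(t;\varphi)-U_n^\pm(t';\varphi)|^2\le C'|t-t'|^2$. Together with bounded variances, this gives tightness in $C(J)$ \citep[Theorem 12.3]{Bill}. The fourth moments of the summands add up to $O(1/(ng_n))$, so Lyapunov's theorem gives the finite-dimensional limits. Hence, jointly over finitely many $\varphi$,
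\[
U_n^\pm(\cdot\,;\varphi)\Rightarrow\sigma_\pm\int\varphi(v/\cdot)\,dW_\pm(v)\quad\text{in }C(J),
\]
with independent standard Brownian motions $W_\pm$. Set $W\coloneqq(\sigma_+W_+-\sigma_-W_-)/\sigma$ and $W'\coloneqq(\sigma_+W_++\sigma_-W_-)/\sigma$. Their correlation is $\kappa$.

If $\tilde\varphi$ is another such function or the constant one, then
\begin{equation}\label{eq:lln}
\frac1{ng_nf(0)}\sum\nolimits_\pm\varphi\Big(\frac{|X_i|}{tg_n}\Big)\tilde\varphi\Big(\frac{|X_i|}{t'g_n}\Big)\to_p\int_0^\infty\varphi(v/t)\tilde\varphi(v/t')\,dv
\end{equation}
by Chebyshev's inequality. The convergence is uniform on $J^2$, because by \eqref{eq:lip} the left side has an $O_p(1)$ Lipschitz constant.

\paragraph{Step 2: Expansions.}
Call a random bandwidth $\hat g$ \emph{regular} if $\hat g=O_p(b_n)$ and both $\hat g/g_n$ and $g_n/\hat g$ are $O_p(1)$ for some $g_n$ as in Step 1. For regular $\hat g$, the normalized Gram matrices converge by \eqref{eq:lln}. Consider the coefficient on $(|x|/\hat g)^j$, in the linear fit for $j=0,1$ and in the quadratic fit for $j=2$. Its weights are $\hat k_j^\pm(|X_i|/\hat g)/\{n\hat gf(0)\}$. Here $\hat k_j^\pm(u)$ is $(1-u)_+$ times a polynomial whose coefficients converge in probability to those in $k_j$.

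By the tightness in Step 1, the noise in this coefficient is $S_j^\pm(\hat g)+o_p(s(\hat g))$, where
\[
S_j^\pm(g)\coloneqq\{ngf(0)\}^{-1}\sum\nolimits_\pm k_j(|X_i|/g)\varepsilon_i.
\]
The cubic term $c_\pm x^3=\pm c_\pm|x|^3$ contributes $\pm c_\pm\hat g^3\int u^3k_j+o_p(\hat g^3)$. The Taylor remainder beyond it is at most $\omega(\hat g)\hat g^3$ on the window and contributes $o_p(\hat g^3)$. Since $nb_n^7=O(1)$, we have $\hat g^3=O_p(s(\hat g))$.

The pilot $\hat b$ is regular, and the quadratic fit reproduces quadratics exactly. Therefore
\begin{equation}\label{eq:a}
\hat b^2(\hat a_\pm-a_\pm)=S_2^\pm(\hat b)\pm\tfrac97c_\pm\hat b^3+o_p(s(\hat b)).
\end{equation}
The linear fit to $Y_i-\hat a_\pm X_i^2$ reproduces the affine part exactly, and the remaining quadratic coefficient is $a_\pm-\hat a_\pm$. If $\hat h$ is regular, the error of its intercept, and $\hat h$ times the error of its slope with respect to $|x|$, are by \eqref{eq:const}
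\begin{align}
&S_0^\pm(\hat h)\mp\tfrac1{10}c_\pm\hat h^3+\tfrac1{10}\hat h^2(\hat a_\pm-a_\pm)+o_p(\hat s),\label{eq:int}\\
&S_1^\pm(\hat h)\pm\tfrac35c_\pm\hat h^3-\tfrac45\hat h^2(\hat a_\pm-a_\pm)+o_p(\hat s).\label{eq:slope}
\end{align}
We used $\hat h^2(\hat a_\pm-a_\pm)=O_p(\hat\rho^{5/2}\hat s)$, which follows from \eqref{eq:a}. Now $\tilde\tau-\tau(0)$ is the difference of \eqref{eq:int} across sides. Reflection reverses slopes, so $\hat h\{\tilde\tau'-\tau'(0)\}$ is the sum of \eqref{eq:slope} across sides.

\paragraph{Step 3: The Bandwidth.}
By \eqref{eq:a} and Step 1 with $g_n=b_n$, $\hat E_2\to_d\beta+Z$ jointly with the processes $U_n^\pm$. By \eqref{eq:lln}, $\hat v/d_n^2\to_p1$. Hence $\hat T=(\gamma_n+\hat E_2)\{1+o_p(1)\}$. Since $d_n^2=A^2\sigma^2/\{nf(0)b_n^5\}$ and $120/A^2=7/18$, Assumption~\ref{a:bw} gives $\hat\rho/\varrho(\hat T)\to_p1$. In particular, $\hat h=O_p(b_n)$, so $\hat h^3=O_p(\hat s)$, and \eqref{eq:line} follows from Taylor's theorem.

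\paragraph{Step 4: Finite $\gamma$.}
Here $\hat h/b_n\to_d\rho\in(0,1)$ jointly with the processes, so $\hat h$ is regular with $g_n=b_n$. The evaluation map $C(J)\times J\to\mathbb R$ is continuous, and $J$ can be chosen to contain $\rho$ in its interior with probability arbitrarily close to one. We may therefore evaluate the limit processes at $\rho$.

Substitute \eqref{eq:a} into \eqref{eq:int}--\eqref{eq:slope} and use
\begin{equation}\label{eq:scale}
\hat h^2d_n/\hat s=A\hat\rho^{5/2}\{1+o_p(1)\}.
\end{equation}
The noise terms converge to $G(\rho)$. The quantities $(c_++c_-)\hat h^3/\hat s$ and $\hat q_3$ converge to $\frac79A\beta\rho^{7/2}$ and $\frac79A\eta\rho^{7/2}$, and $\hat q_2$ converges to $A\gamma\rho^{5/2}$. The limiting biases of $\hat E_0$ and $\hat E_1$ are thus
\begin{align*}
-\tfrac1{10}\cdot\tfrac79A\beta\rho^{7/2}+\tfrac1{10}A\beta\rho^{5/2}&=\beta B_0(\rho),\\
\tfrac35\cdot\tfrac79A\eta\rho^{7/2}-\tfrac45A\eta\rho^{5/2}&=\eta B_1(\rho).
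\end{align*}
Put $v_i=|X_i|/\hat b$. Up to the replacement of $k_j$ by $\hat k_j^\pm$ and factors $1+o_p(1)$,
\[
Dw_i=\{n\hat bf(0)\sigma^2\}^{-1/2}\big(\pm\psi_0(v_i;\hat\rho),\ \psi_1(v_i;\hat\rho),\ \pm k_2(v_i)/A\big)^\top.
\]
Hence \eqref{eq:lln} gives $D\hat\Xi D-\Sigma(\hat\rho)\to_p0$, and $\Sigma$ is continuous.

\paragraph{Step 5: Infinite $\gamma$.}
Now $\hat T/\gamma_n\to_p1$, so $\hat h/h_n\to_p1$ with $h_n^5\coloneqq120\sigma^2/\{nf(0)a^2\}$. We have $h_n/b_n\to0$, and $nh_n\to\infty$ because $|a|\le M$. Thus $\hat h$ is regular with $g_n=h_n$, and $\hat q_2\to_p\pm\sqrt{120}$.

After division by $\hat s$, the cubic terms in \eqref{eq:int}--\eqref{eq:slope} are $O_p(\hat\rho^{7/2})$ and the correction terms are $O_p(\hat\rho^{5/2})$. Both vanish, as does $\hat q_3$. By tightness in $C(J)$, we may replace $(\hat h,\hat b)$ by $(h_n,b_n)$ in the normalized noise sums. Their covariances across the two scales are $O((h_n/b_n)^{1/2})$, and the corresponding sample cross-products are of the same order in probability. Lyapunov's theorem, \eqref{eq:const}, and \eqref{eq:lln} give $\hat E\to_dG(0)+(0,0,\beta)^\top$ and $D\hat\Xi D\to_p\Sigma(0)$.

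\paragraph{Step 6: Nonsingularity.}
The matrix $\Sigma(0)$ is positive definite by inspection. Let $\rho>0$. On $(0,\rho)$, the functions $k_0(\cdot/\rho)$ and $k_1(\cdot/\rho)$ are linearly independent quadratics, and $k_2$ is a cubic. Hence $\psi_0,\psi_1,k_2$ are linearly independent. Every nontrivial linear combination of the entries of $G(\rho)$ therefore has a nonzero integrand against $W_+$, and so has positive variance.\qed

\subsection{Proofs of Propositions \ref{p:rate} and \ref{p:curved}}
\begin{proof}[Proof of Proposition \ref{p:rate}]
It suffices to argue along subsequences as in Lemma~\ref{l:main}. By Step 3, the ratio of $\hat h^{-5}$ to $b_n^{-5}(1+\gamma_n^2)$ is bounded in probability, and so is its reciprocal. Moreover,
\[
b_n^{-5}(1+\gamma_n^2)\asymp n^{5/7}+na^2\asymp(\delta_n^*)^{-5}.
\]
The error bound follows from \eqref{eq:line}, whose coefficients are $O_p(1)$.

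For the converse, let $e=\tau-L_n$, $c=c_+-c_-$, and $\delta=\delta_n$. Then
\begin{align*}
e(\delta)+e(-\delta)-2e(0)&=2a\delta^2+o(\delta^3),\\
e(\delta)-e(-\delta)-2\{e(\delta/2)-e(-\delta/2)\}&=\tfrac32c\delta^3+o(\delta^3).
\end{align*}
Thus $|a|\delta^2+|c|\delta^3\le C(n\delta)^{-1/2}+o(\delta^3)$. For $\delta\le1$, the left side is at least $(|a|+|c|)\delta^3$, so the $o(\delta^3)$ term can be absorbed. Both $|a|\delta^2$ and $\delta^3$ are then $O((n\delta)^{-1/2})$, which gives $\delta=O(\delta_n^*)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:curved}]
Pass to a subsequence as in Lemma~\ref{l:main}. By the symmetry of $G(0)$, we may take $\gamma=+\infty$. Write $(G_0(0),G_1(0))=\sqrt{24/5}\,(\xi_0,2\xi_1)$ and $\nu(u)^2\coloneqq1-7\kappa u/2+4u^2$. Since $\sqrt{120}=5\sqrt{24/5}$, the largest studentized error on the window converges in distribution to
\[
H(\xi)\coloneqq\max_{|u|\le\lambda}|\xi_0+2\xi_1u-5u^2|/\nu(u).
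\]
The function $H$ is convex. It has no local maximum, because a small change in $\xi_0$ increases the ratio at a maximizing $u$. Hence $\{H=z\}$ lies in the boundary of the convex set $\{H\le z\}$ and has probability zero. This proves convergence to $\Pi$. The estimated correlation between the two ends converges to $(1-4\lambda^2)/\{\nu(\lambda)\nu(-\lambda)\}$, which proves the claim about $c^\star$.

(i) Let $N_\pm\coloneqq-(\xi_0\pm2\xi_1)/\nu(\pm1)$. Coverage requires $N_\pm\le t_\pm\coloneqq z-5/\nu(\pm1)$. Since $\nu(1)^2+\nu(-1)^2=10$, the correlation of these standard normals is $-3/\{\nu(1)\nu(-1)\}\le-3/5$. By the convexity of $x^{-1/2}$,
\[
\bar t\coloneqq(t_++t_-)/2\le z-\sqrt5<0.212.
\]
Let $F$ be the standard bivariate normal distribution function with correlation $-3/5$. Bivariate normal distribution functions are nondecreasing in the correlation \citep{Slep} and log-concave in their arguments \citep{Prek}. As $F$ is symmetric,
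\[
\Pi\le F(t_+,t_-)\le F(\bar t,\bar t)\le F(0.212,0.212).
\]
We have $F(0,0)=1/4-\arcsin(3/5)/(2\pi)<0.148$. With $\phi$ the standard normal density, for $t\ge0$,
\[
\frac d{dt}F(t,t)=2\phi(t)\Phi(2t)\le\phi(0)+4\phi(0)^2t.
\]
Integrating gives $\Pi<0.148+0.085+0.015<1/4$.

(ii) Let $y\coloneqq\sqrt{1+4\lambda^2}$. Coverage at $u=0$ requires $\xi_0\le z$. Averaging the requirements at $u=\pm\lambda$ and using the concavity of the square root gives $5\lambda^2-\xi_0\le zy$. Thus $5(y^2-1)/4\le z(1+y)$, that is, $y\le1+4z/5<2.96$. But $\lambda\ge1.4$ implies $y>2.97$.

(iii) It suffices to take $\lambda=1/5$. The process $(\xi_0+2\xi_1u)/\nu(u)$ is the projection of a standard bivariate normal vector on a unit vector that moves along an arc. The length $\ell$ of this arc satisfies
\[
\cos\ell=\frac{1-4\lambda^2}{\nu(\lambda)\nu(-\lambda)}\ge\frac{21}{29},
\]
so $\ell/(2\pi)<0.122$. Use polar coordinates, as in \cite{Ok}, and separate the cases in which the angle of the normal vector lies inside or outside the arc. For $t>0$, the probability that the maximum of the process exceeds $t$ is then at most
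\[
P(t)\coloneqq0.122e^{-t^2/2}+\Phi(-t).
\]
On the window, $\nu(u)^2\ge0.46$, so $0\le5u^2/\nu(u)<0.295$. Therefore
\[
1-\Pi\le P(\bar z)+P(\bar z-0.295)<0.014+0.028<0.05.\qedhere
\]
\end{proof}

\subsection{Proofs of Propositions \ref{p:linear} and \ref{p:valid}}
Both proofs use one conditioning argument. For deterministic $y\in(0,1)$, let $R(y)$ be the residual from the linear projection of $(G_0(y),G_1(y))^\top$ on $Z$. The process $R$ is continuous, jointly Gaussian with $Z$, and uncorrelated with it. It is therefore independent of $Z$. Since $\rho$ is a function of $Z$,
\begin{equation}\label{eq:cond}
R(\rho)\,|\,Z\sim\mathcal N(0,\Lambda(\rho)),\qquad\text{where }\Lambda(y)\coloneqq\mathrm{Var}[R(y)].
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:linear}]
Lemma~\ref{l:main} applies with $\gamma=0$, $\beta=\pm\sqrt{5/2}$, and $\eta=\beta(c_+-c_-)/(c_++c_-)$. Changing the signs of $(W,W',\beta,\eta)$ leaves $\rho$ and all quadratic forms unchanged, so we take $\beta>0$.

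(i) On $[0,1]$, $k_2(v)=60(1-9v+18v^2-10v^3)$. For $y<1$, \eqref{eq:const} gives
\begin{align*}
\int k_0(u)k_2(yu)\,du&=60\big(1-\tfrac95y^2+y^3\big),\\
\int k_1(u)k_2(yu)\,du&=60\big(-9y+\tfrac{72}5y^2-6y^3\big).
\end{align*}
It follows that
\begin{gather*}
\mathrm{Var}[G_0(y)]=V(y),\qquad\mathrm{Cov}[G_0(y),Z]=r(y)\sqrt{V(y)},\qquad\beta B_0(y)=m(y)\sqrt{V(y)},\\
\mathrm{Var}[G_1(y)]=V_1(y)\coloneqq\tfrac{96}5+864y^4-\tfrac{41472}{35}y^5+576y^6.
\end{gather*}
The limit of $\hat t$ is $\{G_0(\rho)+\beta B_0(\rho)\}/\sqrt{V(\rho)}$. By \eqref{eq:cond}, its law given $Z$ is normal with mean $m(\rho)+r(\rho)Z$ and variance $1-r(\rho)^2$. This is the law of $t_*$ given $Z$.

(ii) Here $\eta=0$, so the limit of the Wald statistic defining $\mathcal R$ involves only $\kappa$. It has a continuous law by \eqref{eq:cond}. If $\kappa=0$, then $W'$ is independent of $W$. Thus $G_1(\rho)/\sqrt{V_1(\rho)}$ is standard normal and independent of $W$, and the limit of the statistic is $t_*^2+N'^2$.

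(iii) The Wald statistic is at least the squared $t$-statistic of the slope. The limit superior of the coverage is therefore at most
\[
\PP\big[|G_1(\rho)+\eta B_1(\rho)|\le\bar z\sqrt{V_1(\rho)}\big].
\]
The pair $(\rho,G_1(\rho))$ does not depend on $\eta$, and $B_1(\rho)\ne0$. This probability tends to zero as $|\eta|\to\infty$.

(iv) By Step 2 and $\hat a_\pm\to_p\mu_-''(0)/2$,
\[
\hat\tau-\tilde\tau=O_p(\hat h^2),\qquad\hat\tau'-\tilde\tau'=\hat h\{\tfrac45\mu_-''(0)+o_p(1)\}.
\]
Both $\tilde\tau'-\tau'(0)$ and the half-width of $\mathcal U(x;\bar z)$ are $O_p(\hat s/\hat h)=O_p(n^{-2/7})$. Since $\hat h$ has exact order $n^{-1/7}$, both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:valid}]
It suffices to consider subsequences as in Lemma~\ref{l:main}. The weights are unchanged, so the expansions \eqref{eq:a}--\eqref{eq:slope} hold for $\check\theta$ with $c_\pm-\hat c_\pm$ in place of $c_\pm$. By \eqref{eq:cubic}, the cubic terms are now negligible. Hence
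\[
(D(\check\theta-\theta),\,D\hat\Xi D)\to_d(G(\rho),\Sigma(\rho)),
\]
and the Wald statistic converges in distribution to $G(\rho)^\top\Sigma(\rho)^{-1}G(\rho)$. If $\gamma$ is infinite, then $\rho=0$ and this is $\chi_3^2$. If $\gamma$ is finite, the partitioned inverse formula gives
\[
G(\rho)^\top\Sigma(\rho)^{-1}G(\rho)=Z^2+R(\rho)^\top\Lambda(\rho)^{-1}R(\rho).
\]
By \eqref{eq:cond}, the last term is $\chi_2^2$ given $Z$. The sum is again $\chi_3^2$.

For the band, $\check\tau(x)-\tau(x)$ differs from $p(x)^\top(\check\theta-\theta)$ by at most $\omega(|x|)|x|^3$. Let $\hat e$ be the smallest eigenvalue of $D\hat\Xi D$, so that $1/\hat e=O_p(1)$. Then
\[
p(x)^\top\hat\Xi\,p(x)\ge\hat e\,\|D^{-1}p(x)\|^2\ge\hat e\,d_n^2x^4.
\]
Uniformly on $|x|\le\lambda\hat b$, the studentized remainder is thus at most $\omega(\lambda\hat b)\lambda\hat b/(d_n\sqrt{\hat e})=o_p(1)$. By the Cauchy--Schwarz inequality, the studentized value of $|p(x)^\top(\check\theta-\theta)|$ is at most the square root of the Wald statistic, for every $x$. The claim follows from the continuity of the $\chi_3^2$ law.
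\end{proof}

\begin{thebibliography}{99}
\bibitem[Andrews and Guggenberger(2010)]{AG} Andrews, D.~W.~K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory}, 26:426--468.
\bibitem[Arai and Ichimura(2018)]{AI} Arai, Y. and Ichimura, H. (2018). Simultaneous selection of optimal bandwidths for the sharp regression discontinuity estimator. \emph{Quantitative Economics}, 9:441--482. arXiv:1407.7697.
\bibitem[Armstrong and Koles\'ar(2018)]{AK18} Armstrong, T.~B. and Koles\'ar, M. (2018). A simple adjustment for bandwidth snooping. \emph{Review of Economic Studies}, 85:732--765.
\bibitem[Armstrong and Koles\'ar(2020)]{AK20} Armstrong, T.~B. and Koles\'ar, M. (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics}, 11:1--39.
\bibitem[Billingsley(1968)]{Bill} Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
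\bibitem[Calonico et~al.(2020)]{CCF} Calonico, S., Cattaneo, M.~D., and Farrell, M.~H. (2020). Optimal bandwidth choice for robust bias-corrected inference in regression discontinuity designs. \emph{Econometrics Journal}, 23:192--210.
\bibitem[Calonico et~al.(2014)]{CCT} Calonico, S., Cattaneo, M.~D., and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica}, 82:2295--2326.
\bibitem[Dong and Lewbel(2015)]{DL} Dong, Y. and Lewbel, A. (2015). Identifying the effect of changing the policy threshold in regression discontinuity models. \emph{Review of Economics and Statistics}, 97:1081--1092.
\bibitem[Dowd(2020)]{Dowd} Dowd, C. (2020). Donuts and distant CATEs: Derivative bounds for RD extrapolation. Working paper.
\bibitem[Ghosh et~al.(2025)]{GIW} Ghosh, A., Imbens, G., and Wager, S. (2025). PLRD: Partially linear regression discontinuity inference. arXiv:2503.09907.
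\bibitem[Hsu et~al.(2026)]{HLSU} Hsu, Y.-C., Lee, Y.-Y., Shen, S., and Ura, T. (2026). Generalized regression discontinuity extrapolation. arXiv:2612.25877.
\bibitem[Imbens and Kalyanaraman(2012)]{IK} Imbens, G. and Kalyanaraman, K. (2012). Optimal bandwidth choice for the regression discontinuity estimator. \emph{Review of Economic Studies}, 79:933--959.
\bibitem[Milliken and Graybill(1970)]{MG} Milliken, G.~A. and Graybill, F.~A. (1970). Extensions of the general linear hypothesis model. \emph{Journal of the American Statistical Association}, 65:797--807.
\bibitem[Okamoto(2025)]{Ok} Okamoto, Y. (2025). Joint inference for the regression discontinuity effect and its external validity. arXiv:2509.26380.
\bibitem[Pr\'ekopa(1973)]{Prek} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343.
\bibitem[Slepian(1962)]{Slep} Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41:463--501.
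\end{thebibliography}

\end{document}
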